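# STEP CONTROL WITH BIASED GRADIENTS: CONVERGENCE FOR LIPSCHITZ FUNCTIONS AND A POWER LAW FOR CONVEX ONES

Claude

*Autonomous unpublished manuscript*

Gradient estimates in stochastic optimization often carry a systematic error as well as a random one. Uryas'ev [1] proposed a multiplicative step rule that tolerates such a bias. For a smooth convex Lipschitz function and bounded estimates, he proved that the steps have a finite sum and that the limit lies in a region where the gradient obeys an explicit bound. No rate was given.

We keep this step rule and change the direction of motion. Throughout, the function is Lipschitz and bounded below, the estimates are bounded, and their bias is at most $b$. We show that neither smoothness nor convexity is then needed. The iterates converge with probability 1 to a point having a generalized gradient of norm at most $2b$ plus any prescribed tolerance. The constant 2 is best possible for convergent methods that are not told the initial gap in the function value.

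For convex functions we also determine the speed. Suppose that we must come within distance $\delta$ of a point with a subgradient of norm at most $\varepsilon$, where $\varepsilon>2b>0$ is fixed and is at most a quarter of the Lipschitz constant. As $\delta\to0$, the number of estimates that is necessary and sufficient, uniformly in the dimension, is

$$(1/\delta)^{\Theta(b^2/\varepsilon^2)}.$$

Restarts of our process attain this bound. The lower bound applies to all randomized methods, even for continuously differentiable functions and errors with no random part.

Related step rules for convex problems were developed in [2, 3], in [3] with averaged directions. For Lipschitz functions and unbiased estimates, the cost of finding a small convex combination of nearby gradients is treated in [4–7]. Persistent errors have been studied for semialgebraic functions [8], for gradient sampling with approximate function values [9], and for accuracy in the value of a convex function [10]. For convex functions without bias, the bound in [11] for our task is of order $\delta^{-2}$, and that in [12] for the task of [4] is of order $\delta^{-2/3}$, up to logarithms. The convex lower bound in [12] grows as $\sqrt{\ln(1/\delta)}$. We know of no earlier result relating the exponent of $\delta$ to the bias.

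## PRELIMINARY REMARKS

The process of [1] is

$$x^{s+1}=x^s-\rho_s\xi^s_H,\qquad \rho_{s+1}=\rho_s\,a^{(\xi^{s+1},\xi^s_H)-\Delta},\qquad a>1,\ \Delta>0,$$

where $\xi^s$ estimates $\nabla f(x^s)$ and $\xi_H^s=\xi^s/\|\xi^s\|$. It has two limitations. First, normalization distorts the mean direction, and this distortion enters the bound for the limiting gradient even when $b=0$.

Second, the process can stall at a kink. Take $f(x)=|x_1|+|x_2|$ with exact gradients, put $q=a^{-\Delta}$, and start from

$$x_1^0=\frac{\rho_0}{\sqrt2(1+q)},\qquad x_2^0>\frac{\rho_0}{1-q}.$$

By induction, successive gradients $(\pm1,1)$ are orthogonal, $\rho_s=q^s\rho_0$, and $x_1^s=(-q)^sx_1^0$. The second coordinate has a positive limit. Every subgradient at the limit therefore has norm at least 1, however small $\Delta$ is.

To remove both limitations, we add a small multiple of each new estimate to the old direction and project onto the unit ball. Over a long period this direction does almost as well as the best fixed one. The step can then decrease over such a period only if the average of the estimates is short.

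This update is the online gradient method [13], which was used to select displacements in [6]. We also borrow the sampling of the gradient at a random point of the step [4, 6], and a small perturbation that avoids points of nondifferentiability [5].

## CONVERGENCE PROOF

Let $f:R^n\to R$ have Lipschitz constant $C$, and let $f(x^0)-\inf f\le F<\infty$. The Clarke generalized gradient $\partial f(x)$ is the convex hull of the limits of $\nabla f(y)$ as $y\to x$. Put

$$X_\varepsilon=\{x:\ \operatorname{dist}(0,\partial f(x))\le\varepsilon\}.$$

We write $M$ for expectation. An *observation* at $y$ is a random vector $\xi$ such that

$$\|\xi\|\le C,\qquad \|M(\xi\mid\text{past})-\nabla f(y)\|\le b,\qquad 0\le b\le C. \tag{1}$$

The past includes the choice of $y$. The second condition is imposed only where $\nabla f(y)$ exists. Function values are not observed.

Fix a tolerance $0<\sigma\le C$ and parameters

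$$\Delta=b+\sigma,\qquad \gamma=\sigma/C^2,\qquad 0<\ln a\le\sigma/(36C^2),\qquad \rho_0>0. \tag{2}$$

Start with $d^0=0$. At step $s$, draw $\omega^s$ uniformly from the ball $\|\omega\|\le\sigma/(4C)$ and $\tau_s$ uniformly from $[0,1]$, independently of each other and of the past. Put $h^s=d^s+\omega^s$, make an observation $\xi^{s+1}$ at $y^{s+1}=x^s-\tau_s\rho_sh^s$, and set

$$x^{s+1}=x^s-\rho_sh^s,\qquad \rho_{s+1}=\rho_s\,a^{(\xi^{s+1},d^s)-\Delta},\qquad d^{s+1}=\Pi(d^s+\gamma\xi^{s+1}), \tag{3}$$

where $\Pi$ is projection onto the unit ball.

**THEOREM 1.** Under (1) and (2), the process (3) has the following properties.

a) The trajectory has finite expected length. With probability 1, the sequence $x^s$ converges to a point of $X_{2b+2\sigma}$.

b) Let $\delta>0$, and let the integer $W$ satisfy

$$W\ge4C^2/\sigma^2,\qquad W(b+2\sigma)\ln a\le1,\qquad \rho_0\ge3\delta/(4W).$$

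Let $T$ be the first $s$ for which $\rho_s\le\delta/(4W)$. Then $T>W$,

$$MT\le\bar N:=\frac{8W}{\sigma\delta}\Big(F+\frac{\rho_0}{\ln a}\Big),$$

and $y^{T-W+1},\dots,y^T$ lie within distance $\delta$ of $x^T$. With probability at least $1-2\bar N e^{-W\sigma^2/(8C^2)}$,

$$\Big\|\frac1W\sum_{s=T-W+1}^T\nabla f(y^s)\Big\|\le2b+3\sigma. \tag{4}$$

Part b) justifies halting when the step becomes small, a criterion suggested in [1]. We need two lemmas. The first follows the idea of the lemma in [1].

**LEMMA 1.** We have

$$M\sum_{s=0}^\infty\rho_s\le\frac2\sigma\Big(F+\frac{\rho_0}{\ln a}\Big).$$

*Proof.* Let $M_s$ denote expectation given the history before $\omega^s$ and $\tau_s$ are drawn. For each fixed $\tau>0$, the point $x^s-\tau\rho_sh^s$ has a conditional density. By the theorems of Rademacher and Fubini, $f$ is almost surely differentiable at almost every point of the segment $[x^s,x^{s+1}]$. In particular, $g^{s+1}=\nabla f(y^{s+1})$ exists almost surely. Integrating along the segment and using (1) gives

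$$M_s[f(x^{s+1})-f(x^s)]=-\rho_sM_s(g^{s+1},h^s)\le-\rho_s\big[M_s(\xi^{s+1},d^s)-b-\sigma/4\big].$$

The exponent in (3) has modulus at most $3C$. Since $e^p\le1+p+p^2$ for $|p|\le1$, condition (2) gives

$$\frac{\rho_{s+1}-\rho_s}{\ln a}\le\rho_s\big[(\xi^{s+1},d^s)-b-\sigma+\sigma/4\big].$$

Thus the nonnegative quantity $V_s=f(x^s)-\inf f+\rho_s/\ln a$ satisfies $M_sV_{s+1}\le V_s-\sigma\rho_s/2$. It remains to take expectations and sum. ∎

**LEMMA 2.** For all $0\le k<l$,

$$\log_a\frac{\rho_l}{\rho_k}\ge\Big\|\sum_{s=k+1}^l\xi^s\Big\|-(l-k)\Big(b+\frac32\sigma\Big)-\frac{2C^2}\sigma. \tag{5}$$

*Proof.* For $\|u\|\le1$, we have

$$\|d^{s+1}-u\|^2\le\|d^s-u\|^2+2\gamma(\xi^{s+1},d^s-u)+\gamma^2C^2.$$

Summing and using $\|d^k-u\|\le2$, we obtain

$$\sum_{s=k}^{l-1}(\xi^{s+1},d^s)\ge\Big(\sum_{s=k+1}^l\xi^s,u\Big)-\frac2\gamma-\frac{(l-k)\sigma}2.$$

Maximize over $u$ and subtract $(l-k)\Delta$. ∎

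*Proof of Theorem 1.* By (1), we can write $\xi^s=g^s+\beta^s+\eta^s$, where $\|\beta^s\|\le b$ and the $\eta^s$ are martingale differences of norm at most $2C$. Pinelis's inequality [14, Theorem 3.5] states that, for such differences in Euclidean space and any $r>0$,

$$P\big\{\|\eta^{k+1}+\dots+\eta^{k+l}\|\ge lr\big\}\le2e^{-lr^2/(8C^2)}. \tag{6}$$

It also applies conditionally on the first $k$ steps.

a) Since $\|h^s\|\le5/4$, Lemma 1 bounds the expected length. Almost surely, therefore, $\rho_s\to0$ and the sequences $x^s$ and $y^s$ have a common limit $x^\infty$. By (5) with $k=0$,

$$\limsup_{l\to\infty}\Big\|\frac1l\sum_{s=1}^l\xi^s\Big\|\le b+\frac32\sigma.$$

The averages of $\eta^s$ tend to zero by (6) and the Borel–Cantelli lemma. Hence every limit point of the averages of $g^s$ has norm at most $2b+3\sigma/2$. The sequence $g^s$ is bounded, and its limit points belong to the compact convex set $\partial f(x^\infty)$. The limit points of its averages therefore belong to that set too.

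b) The bound on $MT$ follows from Lemma 1, because $T\delta/(4W)\le\sum\rho_s$.

We have $2C^2/\sigma\le W\sigma/2$, so (5) gives $\rho_k\le e\rho_l$ whenever $0\le l-k\le W$. Since $\rho_0>e\rho_T$, it follows that $T>W$. It also follows that the last $W$ steps have total length at most $\frac54We\rho_T<\delta$.

Since $\rho_T<\rho_{T-W}$, inequality (5) shows that the average of the last $W$ observations has norm at most $b+2\sigma$. Thus (4) can fail only if $\|\eta^{k+1}+\dots+\eta^{k+W}\|>W\sigma$ for some $k<T$. The event $\{T>k\}$ is determined by the first $k$ steps. By (6), the probability of failure is at most

$$2e^{-W\sigma^2/(8C^2)}\sum_{k\ge0}P\{T>k\}\le2\bar Ne^{-W\sigma^2/(8C^2)}.\qquad∎$$

**Consequence 1.** Given $0<\alpha<1$, put

$$Z=\frac{F/\delta+3C}{\sigma},\qquad W=\Big\lceil\frac{100C^2}{\sigma^2}\ln\frac Z\alpha\Big\rceil,\qquad \ln a=\frac1{W(b+2\sigma)},\qquad \rho_0=\frac{3\delta}{4W}.$$

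Then $MT\le8WZ$, and (4) holds with probability at least $1-\alpha$.

Indeed, all the conditions of the theorem hold, and $\bar N\le8WZ$. Write $w=W\sigma^2/C^2$. Using $Z\ge3C/\sigma\ge3$ and $we^{-w/16}<6$, we bound the probability of failure by $11Z^3e^{-w/16}\le11Z^3(\alpha/Z)^6\le\alpha$.

For $b=0$, this recovers the known order $\delta^{-1}\sigma^{-3}$ of [6, 7] up to a logarithm.

**Remark.** The constant 2 multiplying $b$ in part a) cannot be reduced by a method that, like (2)–(3), does not use $F$. Let $n=1$ and $0<2b\le C$. Answer every request with $\xi=b$, and suppose that the iterates converge almost surely. Given $\alpha>0$, choose $R$ so that the limit exceeds $-R$ with probability at least $1-\alpha$. Let $f'$ equal $0$ to the left of $-R-1$, equal $2b$ to the right of $-R$, and be linear in between. Then $f$ is continuously differentiable, convex and bounded below, and (1) holds. Yet $f'=2b$ at the limit with probability at least $1-\alpha$.

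## RATE FOR CONVEX FUNCTIONS

We now apply the process to a sequence of regularized functions. Increasing regularization was used to obtain small gradients in [15, 11]. The point here is that a stage increases the *square* of the slope of a lower bound for $f$ by only about $4b^2$, however much it improves the accuracy of that bound.

Put $Q=F/(\varepsilon\delta)$.

**THEOREM 2.** Let $f$ be convex and let (1) hold. Let $m\ge1$ be an integer with $2b\sqrt m<\varepsilon\le C$, and let $Q\ge2$ and $0<\alpha<1$. Then $m$ successive runs of (3), specified below, use at most

$$A\,Q^{1/m}\ln Q$$

observations and, with probability at least $1-\alpha$, give a point within distance $\delta$ of $X_\varepsilon$. The factor $A$ depends only on $m$, $\alpha$, $b/\varepsilon$ and $C/\varepsilon$.

*Proof.* Define

$$\sigma=\frac{\varepsilon/\sqrt m-2b}6,\qquad q=\Big(\frac F{\sigma\delta}\Big)^{1/m}>1,$$

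$$\Gamma_k=Fq^{-k},\qquad t_k=\frac{\Gamma_k}{\sigma^2},\qquad \delta_k=\frac{\Gamma_{k+1}}{2C}.$$

Start with $z_0=x^0$. Given $z_k$, let

$$\psi_k(x)=\max_{\|v\|\le3C}\big[(v,x-z_k)-t_k\|v\|^2/2\big].$$

The gradient of $\psi_k$ is the projection of $(x-z_k)/t_k$ onto the ball of radius $3C$, so it has Lipschitz constant $1/t_k$. Adding it to the observations gives observations for $f+\psi_k$ that satisfy (1) with $4C$ in place of $C$.

Run the process on $f+\psi_k$ from $z_k$. Use the parameters of Consequence 1, with $(C,F,\delta,\alpha)$ replaced by

$$\big(4C,\ \ \Gamma_k(1+C^2/\sigma^2),\ \ \delta_k,\ \ \alpha/(2m)\big).$$

Interrupt the run if it has not halted within $16mWZ/\alpha$ steps. Call its last point $z_{k+1}$. In every run $Z\le16q(C/\sigma)^3$, so the total number of observations is

$$O\Big(\frac{m^2}\alpha\Big(\frac C\sigma\Big)^5q\,\ln\frac{mqC}{\alpha\sigma}\Big),$$

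which has the required form.

We prove by induction that, with probability at least $1-k\alpha/m$, there is a vector $P_k$ such that

$$f(x)\ge f(z_k)-\Gamma_k+(P_k,x-z_k)\ \text{ for all }x,\qquad \|P_k\|^2\le k(2b+5\sigma)^2. \tag{7}$$

The method does not need to know $P_k$. For $k=0$, take $P_0=0$.

Suppose that (7) holds for some $k<m$. Then $\|P_k\|\le\varepsilon\le C$. Taking $v=-P_k$ in the definition of $\psi_k$ gives

$$(f+\psi_k)(z_k)-\inf(f+\psi_k)\le\Gamma_k+t_kC^2/2.$$

The gap bound supplied to the run is therefore valid. By Consequence 1 and Markov's inequality, with conditional probability at least $1-\alpha/m$ the run halts without interruption and satisfies (4) for $f+\psi_k$.

In that case let $P_{k+1}$ be the average of $\nabla f(y^s)$ over the last $W$ observation points. These points lie within $\delta_k$ of $z_{k+1}$. Each corresponding tangent plane of $f$ is thus at most $2C\delta_k=\Gamma_{k+1}$ below $f$ at $z_{k+1}$. Averaging the planes gives the first inequality of (7) for $k+1$.

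Put $E=P_{k+1}+\nabla\psi_k(z_{k+1})$. By (4),

$$\|E\|\le2b+3\sigma+\delta_k/t_k\le2b+4\sigma\le C.$$

Hence $\|\nabla\psi_k(z_{k+1})\|\le2C$. The projection is therefore inactive, and

$$z_k-z_{k+1}=t_k(P_{k+1}-E).$$

Evaluate the lower bound (7) for $k$ at $z_{k+1}$, and that for $k+1$ at $z_k$. Their sum gives

$$(P_{k+1}-P_k,\,P_{k+1}-E)\le(\Gamma_k+\Gamma_{k+1})/t_k\le2\sigma^2.$$

With $U=P_{k+1}-P_k$, we conclude that

$$\|P_{k+1}\|^2-\|P_k\|^2=2(U,P_{k+1})-\|U\|^2\le4\sigma^2+2(U,E)-\|U\|^2\le4\sigma^2+\|E\|^2.$$

The last expression is at most $(2b+5\sigma)^2$, which completes the induction.

We finish with the Brøndsted–Rockafellar argument. By (7), the function

$$f(x)-(P_m,x-z_m)+\sigma\|x-z_m\|$$

attains its minimum at a point $z$ with $\|z-z_m\|\le\Gamma_m/\sigma=\delta$. The condition for a minimum gives a subgradient of $f$ at $z$ of norm at most $\|P_m\|+\sigma\le\sqrt m(2b+6\sigma)=\varepsilon$. ∎

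When $b=0$, the integer $m$ is arbitrary, so the cost grows more slowly than every power of $1/\delta$. We next show that any positive bias makes this impossible.

## LOWER BOUND

A *method* chooses each observation point, and finally its output, as a measurable function of the previous answers and a random seed. It may know $C,b,F,\varepsilon,\delta$. The points it chooses are unrestricted. We take $x^0=0$.

**THEOREM 3.** Let $0<b\le\varepsilon\le C/4$ and $0<\alpha<1$. Let $Q=F/(\varepsilon\delta)$ exceed a constant depending only on $b/\varepsilon$. There is a dimension $n$ with the following property. For every method making

$$N\le Q^{\,b^2/(42\varepsilon^2)}$$

observations, there are a continuously differentiable convex $C$-Lipschitz function $f$ with $f(0)-\inf f\le F$, and nonrandom observations $\xi(x)$ satisfying (1), such that with probability at least $1-\alpha$ no point of $X_\varepsilon$ lies within distance $\delta$ of the output.

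We use the standard device of random directions that a method discovers only in a prescribed order; see [16]. Here the directions are attached to a binary tree. The bias conceals a small fraction of those on each path, and this makes the time needed for discovery exponential in the depth.

**Construction.** Fix integers $K,J\ge1$. Words in the letters $L,R$ of length less than $K$ are called nodes, and those of length $K$ are called leaves. We write $v\preceq w$ if $v$ is an initial segment of $w$.

Let $R^n$ be the orthogonal sum of copies of $R^D$, one for each node $v$, and let $u_v$ be a unit vector in the corresponding copy. Put

$$\theta=4^{-K-1}/100,\qquad S(x)=\sqrt{1+\theta^2\|x\|^2},\qquad t_v(x)=(u_v,x)+4^{K-|v|}S(x).$$

Set $\varphi_w=1$ at the leaves. At the nodes, define

$$\varphi_v=\Phi(t_v,\varphi_{vL},\varphi_{vR}),\qquad \Phi(t,y,z)=t+\sqrt{(y+t)_+^2+(z-t)_+^2}.$$

Let $\varphi$ be the function belonging to the empty word.

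The function $\Phi$ is convex and nondecreasing in each argument, and $\Phi(t,y,z)\ge z$. Hence every $\varphi_v$ is convex and at least 1. The vector

$$\big((\varphi_{vL}+t_v)_+,\ (\varphi_{vR}-t_v)_+\big)$$

never vanishes, since its entries have sum at least 2. Thus $\varphi$ is continuously differentiable.

Let $(l_v,r_v)$ be this vector divided by its norm. The partial derivatives of $\Phi$ are $1+l_v-r_v$, $l_v$ and $r_v$. The first lies between $l_v$ and $2l_v$, because $0\le1-r_v\le l_v$. Define

$$\lambda_\emptyset=1,\qquad\lambda_{vL}=\lambda_vl_v,\qquad\lambda_{vR}=\lambda_vr_v,\qquad g_v=\lambda_v(1+l_v-r_v).$$

All these quantities depend on $x$. The chain rule gives

$$\Big\|\nabla\varphi-\sum_vg_vu_v\Big\|\le2\theta\sum_{k<K}2^k4^{K-k}\le0.01. \tag{8}$$

Since $l_v^2+r_v^2=1$, the numbers $\lambda_w^2$ form a probability distribution on the leaves, and

$$\sum_{w\succeq vL}\lambda_w^2\ \le\ g_v^2\ \le\ 4\sum_{w\succeq vL}\lambda_w^2, \tag{9}$$

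where the sums are over leaves.

Next we assign a time to each node. The *height* $H(v)$ of a word is twice its number of letters $L$ minus its number of letters $R$. Put $\pi(H)=1.6^{(J-H)_+}$. Since $1.6^{-1}+1.6^{-2}>1$,

$$\pi(H+1)+\pi(H+2)\ge\pi(H). \tag{10}$$

Define

$$\iota(w)=\sum_{v:\ vR\preceq w}\pi(H(v)),\qquad \nu(v)=\iota(vR)=\iota(v)+\pi(H(v)).$$

Call a node $v$ *quiet* at $x$ if $|(u_v,x)|\le S(x)$. Let $i(x)$ be the least nonnegative integer such that all nodes with $\nu(v)>i(x)$ are quiet at $x$.

**LEMMA 3.** If $i(x)<1.6^J$, then

$$\sum_vg_v(x)^2\ge\frac K3,\qquad \sum_{\nu(v)>i(x)+1}g_v(x)^2\le4J.$$

*Proof.* We first show that if all nodes beginning with $v$ are quiet and $j=K-|v|$, then

$$\varphi_v\le(4^{j+1}-1)S. \tag{11}$$

This is clear for $j=0$. For $j\ge1$, induction gives $\varphi_{vR}\le(4^j-1)S\le t_v$. Therefore

$$\varphi_v=2t_v+\varphi_{vL}\le(3\cdot4^j+1)S\le(4^{j+1}-1)S.$$

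Write $i=i(x)$. If $\nu(v)>i$, then $v$ is quiet. So is every node beginning with $vR$, since its time exceeds $\nu(v)$. By (11), $\varphi_{vR}\le t_v$, and so $r_v=0$. Consequently every leaf $w$ with $\lambda_w>0$ satisfies

$$\iota(w)\le i. \tag{12}$$

Fix such a leaf. Its path cannot take a letter $R$ from height 0, since that would contribute $\pi(0)=1.6^J>i$ to $\iota(w)$. All heights on the path are therefore nonnegative. In particular, $w$ contains at least $K/3$ letters $L$. Summing the left inequality of (9) over $v$ proves the first assertion.

Now consider a node $v$ with $vL\preceq w$ and $\nu(v)>i+1$. By (12), $\iota(v)\le i$. Hence $\pi(H(v))>1$, and so $0\le H(v)<J$.

After $vL$, the path is at height $H(v)+2$. To return to height $H(v)$, it would have to take a letter $R$ from each of the heights $H(v)+2$ and $H(v)+1$. By (10), this would give $\iota(w)\ge\nu(v)$, contrary to (12). All later heights thus exceed $H(v)$.

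It follows that such nodes on the path have distinct heights, and there are at most $J$ of them. The right inequality of (9) proves the second assertion. ∎

*Proof of Theorem 3.* Define observations for $\varphi$ by

$$\zeta(x)=\sum_{\nu(v)\le i(x)+1}g_v(x)u_v\qquad\text{if } i(x)<1.6^J,$$

and by the sum over all nodes otherwise. By (8), (9) and Lemma 3, at every $x$,

$$\|\zeta-\nabla\varphi\|\le2.01\sqrt J,\qquad \max(\|\zeta\|,\|\nabla\varphi\|)\le2.01\sqrt K. \tag{13}$$

Let a method make $N<1.6^J$ observations at $x_1,\dots,x_N$ and output $x_{N+1}$. Choose the $u_v$ independently and uniformly on their spheres. Consider first an auxiliary experiment in which the answer at $x_j$ is

$$\sum_{\nu(v)\le\min(i(x_j)+1,\ j)}g_v(x_j)u_v.$$

We claim that, for sufficiently large $D$, with probability at least $1-\alpha$,

$$|(u_v,x_j)|\le S(x_j)/4\quad\text{whenever } j\le N+1\text{ and }\nu(v)>j-1. \tag{14}$$

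Fix $v$, and condition on the seed and on all the other directions. For the indices $j$ in (14), the point $x_j$ depends on $u_v$ only through the earlier products $(u_v,x_1),\dots,(u_v,x_{j-1})$.

Orthonormalize successively the components of these points in the copy of $R^D$ belonging to $v$. Whenever a component depends linearly on the previous vectors, insert a new unit vector by a fixed rule. This gives $e_1,e_2,\dots$, where $e_j$ is determined by $(u_v,e_1),\dots,(u_v,e_{j-1})$. Given those products, the remaining part of $u_v$ is rotationally symmetric in a space of dimension $D-j+1$. Hence $M(u_v,e_j)^2\le1/(D-N)$.

If the projection of $u_v$ onto the span of these vectors has norm at most $\theta/4$, then (14) holds for $v$. By Markov's inequality and summation over the nodes, (14) fails with probability at most

$$\frac{16\cdot2^K(N+1)}{\theta^2(D-N)}.$$

This tends to zero as $D\to\infty$, uniformly over the methods, which proves the claim. By averaging, we can fix the directions so that (14) has probability at least $1-\alpha$ over the seed alone.

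On the event (14), we have $i(x_j)\le j-1$ for all $j$. The auxiliary answers then equal $\zeta(x_j)$, so the actual and auxiliary runs coincide. Moreover, if $\|z-x_{N+1}\|\le1/2$ and $\nu(v)>N$, then

$$|(u_v,z)|\le S(x_{N+1})/4+1/2\le S(z)/4+5/8\le S(z).$$

Thus $i(z)\le N$. By Lemma 3 and (8),

$$\|\nabla\varphi(z)\|\ge\sqrt{K/3}-0.01>0.56\sqrt K. \tag{15}$$

It remains to choose the scales. Put

$$K=\lfloor\log_4Q\rfloor-2,\qquad J=\Big\lfloor\frac{Kb^2}{14\varepsilon^2}\Big\rfloor,\qquad \mu=\frac{1.8\,\varepsilon}{\sqrt K},$$

$$f(x)=2\delta\mu\,\varphi\Big(\frac x{2\delta}\Big),\qquad \xi(x)=\mu\,\zeta\Big(\frac x{2\delta}\Big).$$

A method for $f$ is, after this rescaling, a method for $\varphi$. For large $Q$, both $K$ and $J$ are positive. By (13), the bias is at most $3.62\,b/\sqrt{14}<b$, and the norms of $\xi$ and $\nabla f$ are less than $4\varepsilon\le C$. By (11),

$$f(0)-\inf f\le2\delta\mu\,4^{K+1}\le F.$$

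By (15), with probability at least $1-\alpha$ we have $\|\nabla f\|>\varepsilon$ throughout the ball of radius $\delta$ about the output. Finally, $(\log_41.6)/14>1/42$, so $Q^{b^2/(42\varepsilon^2)}<1.6^J$ for large $Q$. ∎

**Consequence 2.** Fix $F>0$ and $0<2b<\varepsilon\le C/4$. Let $N(\delta)$ be the least number of observations that suffices to come within $\delta$ of $X_\varepsilon$ with probability at least $1/2$. The guarantee is required in every dimension, for all convex $C$-Lipschitz functions with initial gap at most $F$, and for all observations satisfying (1). Then

$$\frac{b^2}{42\varepsilon^2}\le\liminf_{\delta\to0}\frac{\ln N(\delta)}{\ln(1/\delta)}\le\limsup_{\delta\to0}\frac{\ln N(\delta)}{\ln(1/\delta)}\le\frac{8b^2}{\varepsilon^2}.$$

The lower bound follows from Theorem 3. For the upper bound, use Theorem 2 with the largest integer $m<\varepsilon^2/(4b^2)$, which is at least $\varepsilon^2/(8b^2)$.

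## SOME PRACTICAL RECOMMENDATIONS

A step of (3) requires one observation and $O(n)$ other operations. Halting requires only a comparison of $\rho_s$ with a fixed level, so the last $W$ gradients need not be stored. Any upper bound on the bias may be used as $b$.

For a convex function, the number of runs sets a compromise. With $m$ runs, the guaranteed subgradient norm is about $2b\sqrt m$, and the cost grows as $\delta^{-1/m}\ln(1/\delta)$. By Consequence 2, reducing the bias improves the exponent of the worst-case cost. Averaging repeated observations cannot replace this, since the observations in Theorem 3 have no random part.

We have not optimized the factor $A$ or tested the parameters numerically. The constant in the exponent remains undetermined between $1/42$ and $8$. The lower bound uses a dimension that grows as $\delta\to0$, and it does not exclude faster methods in a fixed dimension.

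## LITERATURE CITED

1. S. P. Uryas'ev, "Step control for direct stochastic-programming methods," Kibernetika, No. 6, 85–87, 94 (1980).
2. F. Mirzoakhmedov and S. P. Uryas'ev, "Adaptive step adjustment for a stochastic optimization algorithm," USSR Comput. Math. Math. Phys., 23, No. 6, 20–27 (1983).
3. A. Ruszczyński and W. Syski, "A method of aggregate stochastic subgradients with on-line stepsize rules for convex stochastic programming problems," Math. Programming Study, 28, 113–131 (1986).
4. J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," Proc. ICML (2020).
5. L. Tian, K. Zhou, and A. M.-C. So, "On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions," arXiv:2112.09002 (2021).
6. A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," Proc. ICML (2023).
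7. G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780 (2026).
8. J. Bolte, T. Le, and E. Moulines, "Inexact subgradient methods for semialgebraic functions," preprint (2024).
9. A. S. Berahas, F. E. Curtis, and L. Zebiane, "Gradient sampling for noisy nonsmooth nonconvex optimization," arXiv:2604.00278 (2026).
10. M. Gösgens and B. P. G. Van Parys, "Subgradient methods for nonsmooth convex functions with adversarial errors," arXiv:2510.03072 (2025).
11. D. Davis and D. Drusvyatskiy, "Complexity of finding near-stationary points of convex functions stochastically," arXiv:1802.08556 (2018).
12. G. Kornowski and O. Shamir, "On the complexity of finding small subgradients in nonsmooth optimization," arXiv:2209.10346 (2022).
13. M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," Proc. ICML (2003).
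14. I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," Ann. Probab., 22, No. 4, 1679–1706 (1994).
15. Z. Allen-Zhu, "How to make the gradients small stochastically," arXiv:1801.02982 (2018).
16. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," arXiv:1710.11606 (2017).
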